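# SHARP SIGNAL THRESHOLDS FOR STEPDOWN VARIABLE SELECTION IN HIGH-DIMENSIONAL GAUSSIAN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the weakest signal that a Holm-type stepdown procedure can select consistently in a fixed-design linear model with Gaussian errors. The p-values may be arbitrary, but must be valid for all $s$-sparse parameter vectors. Suppose that $\log n=o(\log p)$, $s\log p=o(n)$, and the design is a typical realization of a standard Gaussian matrix. For unknown noise level $\sigma$ the threshold is $\sigma\big(\sqrt{2\log(p)/n}+s\log(p)/n\big)$, with both constants exact. For known $\sigma$ it is given by a one-dimensional maximum, and is equivalent to $2\sigma\sqrt s\,(\log(p)/n)^{3/4}$ when $s\gg\sqrt{n/\log p}$. Selection without p-values needs only $\sigma\sqrt{2\log(p)/n}$. For fixed $s$, known $\sigma$ and $\log p=o(n)$, we also find the exact worst-case threshold over correlated designs, in terms of the separation between submodels.

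*Mathematics Subject Classification*: Primary 62J15, 62C20; Secondary 62J05.

*Key words and phrases*: stepdown procedure, variable selection, valid p-value, fixed design, minimax lower bound.

## 1. Introduction

A common way to select variables is to attach a p-value to each of them and apply a multiple testing procedure. We ask how much signal this approach requires when the p-values are chosen in the best possible way. Consider the model

$$\mathbb Y=\mathbb X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathbf I),\tag{1}$$

where $\mathbb X$ is a fixed $n\times p$ matrix with columns $X_1,\dots,X_p$. Put $L=\log p$ and $I_0=I(\beta)=\{j:\beta_j\ne0\}$. Let $P_T$ be the orthogonal projection onto the span of $\{X_k:k\in T\}$, and set

$$\Theta(s,b)=\{\beta:\ |I(\beta)|\le s,\ |\beta_j|\ge b\text{ for }j\in I(\beta)\}.$$

Let $\pi_1,\dots,\pi_p$ be p-values for the hypotheses $H_j:\beta_j=0$. We call them *$s$-valid* if

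$$\mathbb P_{\beta,\sigma}(\pi_j\le x)\le x\quad\text{whenever }0\le x\le1,\ \beta_j=0,\ |I(\beta)|\le s.\tag{2}$$

When $\sigma$ is known, (2) is required for that $\sigma$ only. When it is unknown, the same p-values must satisfy (2) for all $\sigma>0$.

A stepdown procedure with thresholds $\alpha_1\le\dots\le\alpha_p$ goes through the ordered p-values and rejects hypotheses until it first meets $\pi_{(i)}>\alpha_i$. The rejected indices form the set $\hat I$. We call the procedure *consistent on* $\Theta(s,b)$ if $\mathbb P_\beta(\hat I=I_0)\to1$ uniformly over this class.

Furmańczyk [8] applied stepdown procedures to the Ridge p-values of Bühlmann [4]. He obtained familywise error control and consistency when $|I_0|$ is fixed. His conditions allow $p=\exp(n^\gamma)$ and suitably rescaled signals of size $n^{-c}$, provided $\gamma<1-2c$. He also notes that $\sigma$ has to be estimated in practice. We determine how far such results can go if the sparsity may grow and the Ridge p-values may be replaced by any others.

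Bias-corrected p-values ([4], [19]) allow for a bias whose usual bound, on Gaussian designs, has order $\sigma sL/n$. Cai and Guo [5] proved that a term of this order is unavoidable for confidence intervals in random designs with unknown covariance. Their bounds match up to constants, and their lower bound perturbs the covariance. If the covariance is known and probabilities are averaged over the design, the term can be avoided ([5], [13]). These results do not settle (2), which is a requirement for the given matrix.

For fixed designs, efficient inference is available under convex constraints on $\beta$ [1], but sparsity is not convex. The paper [6] finds a barrier at $n\approx s^2$ in a model where the noise may be chosen adversarially. Limits for selection without any validity requirement are studied in [9] and [16].

We use the following assumptions, in which $p$ and $s\geq 1$ depend on $n$:

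**(G)** $\log n=o(L)$ and $sL=o(n)$.

**(H)** $\alpha_1=p^{-1-o(1)}$ and $p\alpha_{s+1}\to0$.

The Bonferroni and Holm procedures at level $1/\log p$ satisfy (H). We say that a statement holds *for almost all designs* if it holds along every sequence $\mathbb X\in\mathcal X_n$, for some sets $\mathcal X_n$ whose probability tends to one when the entries of $\mathbb X$ are i.i.d. $N(0,1)$. The probabilities within such a statement refer to $\varepsilon$ alone.

Section 2.1 gives matching upper and lower bounds for almost all designs (Theorems 2 and 3). Section 2.2 treats arbitrary designs with fixed sparsity (Theorem 8). Section 3 tabulates the thresholds, and the Appendix contains the proofs. We do not consider non-Gaussian errors, and we make no claim about computing time.

## 2. Main results

### 2.1. Typical designs

The thresholds depend on

$$\kappa=s\sqrt{L/n}.$$

Define

$$\Psi(\kappa)=\begin{cases}\displaystyle\max_{0\le t\le\min(1,\kappa)}\Big\{2\sqrt{t(\kappa-t)}+\sqrt{2(1-t^2)}\Big\}&\text{if }\sigma\text{ is known},\\[2mm] \sqrt2+\kappa&\text{if }\sigma\text{ is unknown},\end{cases}\tag{3}$$

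and put $b^*=\sigma\Psi(\kappa)\sqrt{L/n}$.

We first construct p-values that attain $b^*$. Following the principle of Berger and Boos [3], we maximize over a confidence set for the nuisance parameters.

A *candidate* for $H_j$ is a pair $(\beta^0,\sigma_0)$ with $\beta^0_j=0$, $|I(\beta^0)|\le s$ and $\sigma_0>0$. If $\sigma$ is known, we require $\sigma_0=\sigma$. For a candidate, set

$$T=I(\beta^0),\qquad K=\{k:|\beta_k^0|>\sigma_0\sqrt{L/n}\},\qquad \xi=(\mathbb Y-\mathbb X\beta^0)/\sigma_0.$$

For each set $S$ with $|S|\le s$, let

$$\Pi_1=P_K-P_{K\cap S},\qquad \Pi_2=P_S-P_{K\cap S},$$

and let $\Pi_3$ be the projection onto the span of $(\mathbf I-P_S)\mathbb X\beta^0$. The candidate is *retained* if, for all these $S$ and $i=1,2,3$,

$$\|\Pi_i\xi\|\le\sqrt{\operatorname{rank}\Pi_i}+\sqrt{2\ell(S)},\qquad \ell(S)=|S\setminus T|L+|S\triangle K|\log(2s)+3L.\tag{4}$$

Its two test statistics are

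$$Z=\frac{\langle(\mathbf I-P_K)X_j,\xi\rangle}{\|(\mathbf I-P_K)X_j\|},\qquad W=\frac{\big(n-|K|-1-\|(\mathbf I-P_K)\xi\|^2\big)_+}{\sqrt{2n}},$$

where $0/0=0$. Thus $W$ is large when the candidate fits the data too well. Let $\bar F_3$ be the survival function of $\chi_3^2$, and put

$$\pi_j=\min\big\{1,\ p^{-2}+\sup\bar F_3(Z^2+W^2)\big\}.\tag{5}$$

The supremum is over retained candidates for $H_j$, and equals $0$ if there are none.

**Proposition 1.** *Let $p\ge9$ and $s\le\min(n,p)-2$. For every design, the p-values (5) are $s$-valid. If $|I_0|\le s$, a stepdown procedure based on them has familywise error rate at most $p\alpha_{s+1}$.*

**Theorem 2.** *Assume* (G) *and* (H), *and fix $\eta>0$. For almost all designs, the stepdown procedure based on (5) is consistent on $\Theta(s,(1+\eta)b^*)$.*

Our main result says that no other p-values do better.

**Theorem 3.** *Assume* (G), *fix $\eta\in(0,1)$, and let $\beta=((1-\eta)b^*,0,\dots,0)'$. For almost all designs, every stepdown procedure with $s$-valid p-values and $\alpha_1\le1/p$ satisfies*

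$$\mathbb P_\beta(\hat I=I_0)\to0.$$

For comparison we record what selection alone requires. The constant is the familiar one from orthogonal designs. We include a proof because we need uniformity in $\beta$ for a fixed matrix.

**Proposition 4.** *Assume* (G) *and fix $\eta>0$. For almost all designs, penalized least squares is consistent on $\Theta(s,(1+\eta)\sigma\sqrt{2L/n})$, whether or not $\sigma$ is known.*

**Remark 5.** In both cases of (3), $\Psi(\kappa)\to\sqrt2$ if and only if $\kappa\to0$. Hence, in the setting above, stepdown procedures match Proposition 4 exactly when $s=o(\sqrt{n/\log p})$.

For known $\sigma$ and $\kappa\ge1$ we have $2\sqrt{\kappa-1}\le\Psi(\kappa)\le2\sqrt\kappa+\sqrt2$. Therefore, as $\kappa\to\infty$,

$$b^*\sim2\sigma\sqrt s\,(L/n)^{3/4}\quad(\sigma\text{ known}),\qquad b^*\sim\sigma sL/n\quad(\sigma\text{ unknown}).$$

The usual bias allowance thus has the right order when $\sigma$ is unknown. When $\sigma$ is known, the required signal is smaller by a factor of order $\sqrt\kappa$.

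**Remark 6.** The vector in Theorem 3 has one nonzero coordinate. The loss is therefore set by the sparsity for which validity is claimed, even when the true model is much smaller.

The proof uses (2) only through the bound $\mathbb P(\pi_1\le\alpha_1)\le1/p$ on the null class. So it also covers any p-values satisfying the sufficient condition (i) of [8], namely $p\,\mathbb P(\pi_j\le\alpha_p)\to0$, uniformly over that class.

**Example 7.** Let $\sigma=1$, $p=\lceil\exp(n^\gamma)\rceil$ and $s=\lceil n^d\rceil$, where $0<\gamma<1$ and $0\le d<1-\gamma$. For almost all designs, consistency on $\Theta(s,n^{-c})$ with $s$-valid p-values and thresholds satisfying (H) is possible for $c<c^*$ and impossible for $c>c^*$. Here

$$c^*=\min\Big\{\frac{1-\gamma}2,\ \frac{3(1-\gamma)}4-\frac d2\Big\}\qquad\text{or}\qquad c^*=\min\Big\{\frac{1-\gamma}2,\ 1-\gamma-d\Big\}$$

for known or unknown $\sigma$, respectively. The range $\gamma<1-2c$ that appears in [8] persists precisely up to $d=(1-\gamma)/2$.

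### 2.2. Arbitrary designs

Now let $s$ be fixed, as in [8]. Validity then costs nothing on typical designs, but it can be costly on correlated ones. We describe a design by its separation, a version of the quantity used in [18] and [9]:

$$\omega=\inf\Big\{\frac{\|(\mathbf I-P_T)\mathbb X\beta\|}{\sigma\sqrt{|I(\beta)\setminus T|}}:\ \beta\in\Theta(s,b),\ |T|\le s,\ I(\beta)\not\subset T\Big\}.$$

**Theorem 8.** *Let $s$ and $\eta\in(0,1)$ be fixed, let $\sigma$ be known, and suppose that $p\to\infty$ and $L=o(n)$.*

(a) *If $\omega\ge(1+\eta)(1+\sqrt s)\sqrt{2L}$, there are $s$-valid p-values for which every stepdown procedure satisfying* (H) *is consistent on $\Theta(s,b)$.*

(b) *For $b=\sigma$ there are designs with $\|X_k\|^2=n$ for all $k$ and $\omega\ge(1-\eta)(1+\sqrt s)\sqrt{2L}$ for large $n$, on which no stepdown procedure with $s$-valid p-values and $\alpha_1\le1/p$ is consistent on $\Theta(s,b)$.*

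(c) *If $\omega\ge2(1+\eta)\sqrt{2L}$, least squares over $\Theta(s,b)$ is consistent on this class.*

Taking $\eta$ small, we obtain for every $s\ge2$ designs on which consistent selection is possible, but not by any such stepdown procedure.

## 3. Numerical illustration

Table 1 gives the thresholds of Section 2.1 in units of $\sigma\sqrt{L/n}$. The entries are evaluations of the asymptotic formulas, not simulation results.

**Table 1.** Signal thresholds for almost all designs

| $\kappa$ | 0 | 0.5 | 1 | 2 | 4 | 16 |
|---|---|---|---|---|---|---|
| Penalized least squares | 1.41 | 1.41 | 1.41 | 1.41 | 1.41 | 1.41 |
| Stepdown, $\sigma$ known | 1.41 | 1.88 | 2.28 | 2.97 | 4.06 | 8.01 |
| Stepdown, $\sigma$ unknown | 1.41 | 1.91 | 2.41 | 3.41 | 5.41 | 17.41 |

Validity is already costly at $\kappa=1$, while knowledge of $\sigma$ becomes important only for larger $\kappa$.

## 4. Appendix

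By scaling, we take the true $\sigma$ to be $1$. Constants $C$ may depend on $\eta$. We use four standard facts.

**(F1)** $\mathbb P\big(\sqrt{\chi_k^2}>\sqrt k+\sqrt{2x}\big)\le e^{-x}$, by Gaussian concentration.

**(F2)** $\mathbb P(\chi^2_k\le k-2\sqrt{kx})\le e^{-x}$ for $k\geq1$ [15].

**(F3)** With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ [7].

**(F4)** For independent centered $V_i$ and $1\le r\le2$, we have $\mathbb E|\sum V_i|^r\le2\sum\mathbb E|V_i|^r$ [2].

Also, for $K\subset T$ and $|T|\le s$, summing coordinate by coordinate gives

$$\sum_{S\subset\{1,\dots,p\}}p^{-|S\setminus T|}(2s)^{-|S\triangle K|}\le\Big(1+\frac1{2s}\Big)^s\Big(1+\frac1{2sp}\Big)^p\le e.\tag{6}$$

***Proof of Proposition 1.*** The conditions and statistics defining a retained candidate are semialgebraic, so (5) is measurable.

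Suppose that $H_j$ holds, and take the true parameter as a candidate. Then $\xi\sim N(0,\mathbf I)$. By (F1) and (6), this candidate is retained except with probability at most $3ep^{-3}\le p^{-2}$.

Let $q\ge n-|K|$ be the rank of $\mathbf I-P_K$. Then $\|(\mathbf I-P_K)\xi\|^2$ is at least a $\chi^2_{q-1}$ variable independent of $Z$. By (F2), $W^2$ is at most a variable that is independent of $Z$ and stochastically dominated by $\chi_2^2$. Hence $Z^2+W^2$ is stochastically dominated by $\chi^2_3$.

It follows that $\mathbb P(\pi_j\le x)\le p^{-2}+(x-p^{-2})$ for $p^{-2}\le x<1$. For $x<p^{-2}$ the probability is zero. This proves (2).

The first falsely rejected hypothesis has rank at most $s+1$, so its p-value is at most $\alpha_{s+1}$. A union bound completes the proof. ∎

***Proof of Theorem 2.*** Put $A=\mathbb X/\sqrt n$, with columns $x_k$. Let $\theta=\sqrt n\beta$, $S=I_0$ and $\Gamma=\sqrt{nL}$. Then

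$$sL=\kappa\Gamma,\qquad L=o(\Gamma),\qquad \log(2s)=o(L).$$

By Proposition 1 and (H), all null p-values exceed $\alpha_{s+1}$ with probability tending to one. It remains to show that $\pi_j\le\alpha_1$ for all $j\in S$. All error terms below are uniform in $\beta$, $j$ and the candidate.

*Step 1: typical events.* By (F3) and a union bound, almost all designs satisfy

$$\|A_U'A_U-\mathbf I\|\le\delta:=C\sqrt{sL/n}=o(1)\quad\text{for all }|U|\le2s.$$

Consequently, if $f$ is supported on a set $V$ disjoint from $U$ and $|U\cup V|\le2s$, then

$$\|P_UAf\|\le2\delta\|f\|,\qquad \|(\mathbf I-P_U)Af\|=(1+O(\delta))\|f\|.\tag{7}$$

We next show that, for almost all designs, with probability tending to one,

$$\sum_{k\in U}\big(\langle x_k,\varepsilon\rangle^2+n\langle x_k,x_j\rangle^2\big)\le(2+o(1))(s+2)L\quad\text{for all }j\text{ and }U\not\ni j,\ |U|\le s.\tag{8}$$

Let both $\mathbb X$ and $\varepsilon$ be random, and take $|U|=s$. The left side equals $\sum_{k\in U}X_k'M_jX_k$, where $M_j=(\varepsilon\varepsilon'+X_jX_j')/n$ has rank two. By (F3), $\max_j\|M_j\|\le1+o(1)$ with probability tending to one. Given $(\varepsilon,X_j)$, the sum is at most $\|M_j\|$ times a $\chi^2_{2s}$ variable.

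Apply (F1) with $x=(s+2)L$ to the at most $p^{s+1}$ pairs $(j,U)$. This proves (8) under the joint law. Markov's inequality, applied to the conditional failure probability given $\mathbb X$, yields the claim.

Now fix a design with these properties. By Chebyshev's inequality, (F1) and (6), the following also hold with probability tending to one:

$$\|(\mathbf I-P_S)\varepsilon\|^2=n-|S|+o(\Gamma),\qquad \max_{j\in S}|\langle(\mathbf I-P_{S\setminus\{j\}})x_j,\varepsilon\rangle|=o(\sqrt L),\tag{9}$$

$$\|(P_S-P_{S\setminus D})\varepsilon\|\le C\sqrt{|D|\log(2s)+L}\quad\text{for all }D\subset S.\tag{10}$$

In particular, $\|P_S\varepsilon\|\le C\sqrt{sL}$ and $\|\varepsilon\|\le(1+o(1))\sqrt n$. The rest of the argument is deterministic.

*Step 2: a retained candidate.* Suppose that $\pi_j>\alpha_1$ for some $j\in S$. By (H), there is a retained candidate for $H_j$ with

$$Z^2+W^2\le(2+o(1))L.\tag{11}$$

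Write $\theta^0=\sqrt n\beta^0$ and $\zeta=\mathbb Y-A\theta^0$, and define

$$g=(\theta-\theta^0)_{S\setminus K},\qquad h=\theta^0_{T\setminus S},\qquad a=\|h\|,\qquad w=(\mathbf I-P_S)Ah,\qquad Q=\mathbf I-P_{K\cap S}.$$

Restricted vectors are extended by zeros. We have $g_j=\theta_j$, $\|w\|=(1+O(\delta))a$, and

$$Q\zeta=Q(\varepsilon+Ag-Ah),\qquad(\mathbf I-P_S)\zeta=(\mathbf I-P_S)\varepsilon-w.\tag{12}$$

Apply (4) to the true support $S$. Since $j\in S\triangle K$, we get

$$\|\Pi_i\zeta\|\le R:=\sigma_0\big(\sqrt{|S\triangle K|}+\sqrt{2\ell(S)}\big),\qquad i=1,2,3.$$

Here $\Pi_3$ projects onto the span of $w$. By (7) and (12), the cases $i=2$ and $i=3$ give

$$(1-C\delta)\|g\|\le R+\|\Pi_2\varepsilon\|+2\delta a,\tag{13}$$

$$\big|\langle w,\varepsilon\rangle-\|w\|^2\big|\le R\|w\|.\tag{14}$$

By (7) and (8), $|\langle w,\varepsilon\rangle|\le Ca\sqrt{sL}$. Also $R\le C\sigma_0\sqrt{sL}$. Hence (13) and (14) imply

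$$a+\|g\|\le C(1+\sigma_0)\sqrt{sL}.$$

The bound on $W$ in (11) now gives

$$(1-o(1))\sigma_0\sqrt n\le\|(\mathbf I-P_K)\zeta\|\le\|Q\zeta\|\le\sqrt n+o(1)(1+\sigma_0)\sqrt n.$$

Therefore

$$\sigma_0\le1+o(1),\qquad a\le C\sqrt{sL}.\tag{15}$$

*Step 3: the error on the true support is small.* Since $\Psi\ge\sqrt2$, the definition of $K$ and (15) show that

- $|g_k|\ge(1+\eta)\sqrt{2L}$ for $k\in S\setminus T$;
- $|g_k|\ge\sqrt L/3$ for $k\in S\setminus K$;
- $|h_k|>\sigma_0\sqrt L$ for $k\in K\setminus S$.

Together with (10) and $\log(2s)=o(L)$, these bounds give

$$R\le\frac{\|g\|}{1+\eta}+o(\|g\|+a)+C\sqrt L,\qquad \|\Pi_2\varepsilon\|\le o(\|g\|)+C\sqrt L.$$

Substituting in (13), we obtain

$$\|g\|+R+\|\Pi_2\varepsilon\|\le o(a)+C\sqrt L.\tag{16}$$

*Step 4: how much of $\theta_j$ the candidate can imitate.* Set

$$m=\langle x_j,Ah\rangle,\qquad t=a^2/(2\Gamma).$$

Since $\mathbf I-P_K=Q-\Pi_1$, (12) yields

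$$\langle(\mathbf I-P_K)x_j,\zeta\rangle=\langle Qx_j,\varepsilon\rangle+\langle Qx_j,Ag\rangle-\langle Qx_j,Ah\rangle-\langle\Pi_1x_j,\zeta\rangle.$$

By Step 1, the last three inner products are $\theta_j+O(\delta\|g\|)$, $m+O(\delta^2a)$ and $O(\delta R)$.

For the first one, write $Q=(\mathbf I-P_{S\setminus\{j\}})+(P_{S\setminus\{j\}}-P_{K\cap S})$. The range of the second projection is contained in that of $\Pi_2$. Thus (7) and (9) give $\langle Qx_j,\varepsilon\rangle=o(\sqrt L)+O(\delta\|\Pi_2\varepsilon\|)$.

As $\delta a\le C\sqrt{\kappa tL}$, we conclude from (11), (15) and (16) that

$$|\theta_j|\le|Z|+|m|+o\big(\sqrt{(1+\kappa t)L}\big).\tag{17}$$

Next, (7) and (14)–(16) give

$$\langle Ah,\varepsilon\rangle\ge\|w\|^2-R\|w\|-2\delta a\|P_S\varepsilon\|\ge a\big(a-o(\sqrt{sL})-C\sqrt L\big).$$

Since $a\le C\sqrt{sL}$ and $L=o(\Gamma)$, it follows that

$$\langle Ah,\varepsilon\rangle^2\ge a^2\big(a^2-o(sL+\Gamma)\big).$$

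On the other hand, the Cauchy–Schwarz inequality and (8) give

$$\langle Ah,\varepsilon\rangle^2+nm^2\le a^2\big(2sL+o(sL+\Gamma)\big).$$

Subtracting, we get

$$m^2\le4Lt\big(\kappa-t+o(1+\kappa)\big).\tag{18}$$

*Step 5: unknown $\sigma$.* By (15), $t\le C\kappa$. By (18), $|m|\le(\kappa+o(1+\kappa))\sqrt L$. Hence (11) and (17) give

$$|\theta_j|\le(1+o(1))(\sqrt2+\kappa)\sqrt L.$$

This contradicts $|\beta_j|\ge(1+\eta)b^*$.

*Step 6: known $\sigma$.* Now $\sigma_0=1$. By (9), (12) and (14),

$$\begin{aligned}\|(\mathbf I-P_K)\zeta\|^2&\le\|Q\zeta\|^2=\|(\mathbf I-P_S)\varepsilon-w\|^2+\|\Pi_2\zeta\|^2\\&\le n-|S|+o(\Gamma)-\|w\|^2+2R\|w\|+R^2.\end{aligned}$$

Also $\big||K|-|S|\big|\le R^2$. Using (16), we obtain

$$\sqrt{2n}\,W\ge(1-o(1))a^2-o(\Gamma).$$

Therefore (11) implies

$$t\le1+o(1),\qquad Z^2\le2L(1-t^2+o(1)).$$

By (18) we also have $t\le\kappa+o(1+\kappa)$. Thus $t$ differs by $o(1)$ from $t'=\min(t,1,\kappa)$. From (17) and (18),

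$$|\theta_j|/\sqrt L\le2\sqrt{t'(\kappa-t')}+\sqrt{2(1-t'^2)}+o(\sqrt{1+\kappa}).$$

Since $\Psi(\kappa)$ has order $\sqrt{1+\kappa}$, the right side is at most $(1+o(1))\Psi(\kappa)$. This is again a contradiction. ∎

For the lower bound we build a mixture of null distributions that imitates a Gaussian law with shifted mean and enlarged variance. The argument is related to the approximation of channel outputs by random codes [11]. We take one column from each of $s$ blocks, as in sparse superposition codes [14]. Hiding small coefficients in the noise variance is a known device; see [5], [12] and [17].

The approximation is needed at points that are atypical under the mixture, so we prove a pointwise bound. Let $\varphi_v$ be the density of $N(0,v\mathbf I)$. Choose disjoint sets $J_1,\dots,J_s\subset\{2,\dots,p\}$ of size $N=\lfloor(p-1)/s\rfloor$.

**Lemma 9.** *Assume* (G) *and fix $\eta\in(0,1)$. Let $\rho\ge0$, $v=1+o(1)$ and $\nu,y\in\mathbb R^n$ be deterministic, with*

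$$n\rho^2+\|\nu\|^2\le(2-2\eta+o(1))L,\qquad\|y\|\le(1+o(1))\sqrt n,\qquad|\langle y,\nu\rangle|=o(\sqrt{nL}).$$

*Put $\lambda(x)=\exp(\langle\nu,x\rangle-\|\nu\|^2/2)$ and*

$$F(y)=N^{-s}\sum_{k_1\in J_1,\dots,k_s\in J_s}\ \prod_{l=1}^s\lambda(X_{k_l})\ \varphi_v\Big(y-\rho\sum_{l=1}^sX_{k_l}\Big).\tag{19}$$

*If the columns are independent $N(0,\mathbf I)$ vectors, then with probability tending to one,*

$$F(y)\ge\tfrac12\varphi_{v+s\rho^2}(y-s\rho\nu).$$

*Proof.* We reveal the blocks one at a time. Put $v_i=v+(s-i)\rho^2=1+o(1)$ and

$$F_i=N^{-i}\sum_{k_1\in J_1,\dots,k_i\in J_i}\ \prod_{l\le i}\lambda(X_{k_l})\ \varphi_{v_i}\Big(y-\rho\sum_{l\le i}X_{k_l}-(s-i)\rho\nu\Big).$$

We must show that $F_s\ge F_0/2$. To each path $(k_1,\dots,k_{i-1})$ attach

$$z=y-\rho\sum_{l<i}X_{k_l}-(s-i+1)\rho\nu,\qquad R_z(x)=\lambda(x)\frac{\varphi_{v_i}(z-\rho(x-\nu))}{\varphi_{v_{i-1}}(z)}.$$

Then

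$$F_i/F_{i-1}=N^{-1}\sum_{k\in J_i}\bar R(X_k),$$

where $\bar R$ is a convex combination of the functions $R_z$ and depends only on the earlier blocks.

By Bayes' formula, $R_z$ is the density of $N(\mu_z,(1-u)\mathbf I)$ with respect to $N(0,\mathbf I)$, where

$$\mu_z=\nu+\rho z/v_{i-1},\qquad u=\rho^2/v_{i-1}.$$

So for $X\sim N(0,\mathbf I)$ we have $\mathbb ER_z(X)=1$, and a Gaussian integral gives

$$\mathbb ER_z(X)^{1+\eta}=\big[(1-u)^{\eta}(1+\eta u)\big]^{-n/2}\exp\Big(\frac{\eta(1+\eta)\|\mu_z\|^2}{2(1+\eta u)}\Big).\tag{20}$$

The first factor is $\exp(O(nu^2))=\exp(O(L^2/n))=e^{o(L)}$.

Let $E_i$ be the event that $\|\sum_{l<i}X_{k_l}\|\le2\sqrt{ns}$ for all paths. It depends only on the earlier blocks. By (F1), all the $E_i$ hold except with probability at most $sp^se^{-n/2}=o(1)$.

On $E_i$ we have $\|z-y\|=O(\sqrt{sL}+sL/\sqrt n)=o(\sqrt n)$. Consequently,

$$\|\mu_z\|^2\le\|\nu\|^2+n\rho^2+o(L)\le(2-2\eta+o(1))L.$$

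By (20) and convexity, on $E_i$ the conditional moment of $\bar R(X)$ of order $1+\eta$ is at most $\exp(\eta(1-\eta^2)L+o(L))$. Since $\log N=(1-o(1))L$, fact (F4) gives

$$\mathbb E\big[\mathbf 1_{E_i}|F_i/F_{i-1}-1|^{1+\eta}\big]\le CN^{-\eta}e^{\eta(1-\eta^2)L+o(L)}=e^{-\eta^3L+o(L)}.$$

By Markov's inequality, all $s$ ratios are at least $1-1/(2s)$, except with probability at most $o(1)+4s^3e^{-\eta^3L+o(L)}=o(1)$. Their product is then at least $1/2$. ∎

***Proof of Theorem 3.*** Put $b=(1-\eta)b^*$. Let $t$ be a maximizer in (3) if $\sigma$ is known, and let $t=\kappa/2$ otherwise. Define

$$\rho=\sqrt{\frac{2(1-\eta)tL}{\kappa n}},\qquad r=\sqrt{\frac{2(1-\eta)(1-t/\kappa)L}{n}},\qquad\nu=rX_1.$$

Then

$$n\rho^2+nr^2=2(1-\eta)L,\qquad s\rho r=2(1-\eta)\sqrt{t(\kappa-t)L/n},\qquad s\rho^2=2(1-\eta)t\sqrt{L/n}=o(1).$$

Take $v=1$ if $\sigma$ is known, and $v=1-s\rho^2$ otherwise.

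Every Gaussian density in (19) belongs to model (1) with an $s$-sparse vector satisfying $H_1$, and with a permitted variance. The total weight $M=\int F$ has expectation one over the design. Hence $M\le L$ for almost all designs. For such a design, validity gives

$$\int\mathbf 1\{\pi_1(y)\le\alpha_1\}F(y)\,dy\le L/p.\tag{21}$$

Now let $\mathbb X$ and $\varepsilon$ both be random. The observation $\mathbb Y=bX_1+\varepsilon$ is independent of the blocks, and $b\to0$. Thus $y=\mathbb Y$ and $\nu$ satisfy the conditions of Lemma 9 with probability tending to one. Conditioning on $(X_1,\varepsilon)$, we get

$$F(\mathbb Y)\ge\tfrac12\varphi_V(\mathbb Y-s\rho rX_1),\qquad V=v+s\rho^2,$$

with probability tending to one.

Put $D=b-s\rho r$. In both cases $D$ and $V-1$ are $O(\sqrt{L/n})$, and $V\ge1$. Since $\log V-1+1/V\le(V-1)^2/2$,

$$\begin{aligned}\log\frac{\varphi_1(\mathbb Y-bX_1)}{\varphi_V(\mathbb Y-s\rho rX_1)}&=\frac n2\log V-\frac{\|\varepsilon\|^2}2+\frac{\|\varepsilon+DX_1\|^2}{2V}\\&\le\frac{n(V-1)^2}4+\frac{nD^2}2+O_P(\sqrt L).\end{aligned}$$

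For known $\sigma$, the two main terms are $(1-\eta)^2t^2L$ and $(1-\eta)^2(1-t^2)L$. For unknown $\sigma$, they are $0$ and $(1-\eta)^2L$. In either case their sum is $(1-\eta)^2L$. Hence

$$\varphi_1(\mathbb Y-bX_1)\le p^{1-\eta}F(\mathbb Y)\tag{22}$$

with joint probability tending to one. By Markov's inequality, the conditional probability of (22) tends to one for almost all designs. This set of designs does not depend on the p-values.

The event $\hat I=\{1\}$ implies $\pi_1\le\alpha_1$. Combining (21) and (22), we conclude that

$$\mathbb P_\beta(\hat I=I_0)\le o(1)+p^{1-\eta}L/p\to0.\qquad∎$$

***Proof of Proposition 4.*** Minimize $\|(\mathbf I-P_T)\mathbb Y\|^2+2(1+\eta)\hat\sigma^2L|T|$ over $|T|\le s$, where

$$\hat\sigma^2=\min_{|T|\le s}\|(\mathbf I-P_T)\mathbb Y\|^2/n.$$

Write $S=I_0$. The quantity $n\hat\sigma^2$ lies between $\min_{|T|\le s}\|(\mathbf I-P_{S\cup T})\varepsilon\|^2$ and $\|\varepsilon\|^2$. Thus $\hat\sigma^2\to1$ in probability, uniformly in $\beta$, by (F1) and (G).

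For $T\ne S$ put $d_1=|S\setminus T|$, $d_2=|T\setminus S|$ and $G=\sqrt n\|\beta_{S\setminus T}\|$. Then $G^2\ge2(1+\eta)^2d_1L$. By (F1), (6) and (7), with probability tending to one, all such $T$ satisfy

$$\|(P_S-P_{S\cap T})\mathbb Y\|\ge(1-o(1))G,\qquad\|(P_T-P_{S\cap T})\mathbb Y\|\le o(G)+(1+o(1))\sqrt{2d_2L}.$$

The criterion at $T$ therefore exceeds that at $S$ by at least

$$(1-o(1))G^2-(2+o(1))d_2L+2(1+\eta)\hat\sigma^2L(d_2-d_1)>0.\qquad∎$$

***Proof of Theorem 8.*** (a) We combine tests between convex sets, as in [10]. For a support $S$ and a sign pattern $\varsigma$, the corresponding part of $\Theta(s,b)$ is convex. Let $|T|\le s$ and $S\not\subset T$. By separation, there is a unit vector $u_{S,\varsigma,T}$ with $P_Tu_{S,\varsigma,T}=0$ such that

$$\langle u_{S,\varsigma,T},\mathbb X\beta\rangle\ge\omega\sqrt{|S\setminus T|}$$

throughout that part. With $S$ and $T$ ranging over sets of size at most $s$, put

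$$\pi_j=1\wedge\min_{(S,\varsigma):\,j\in S}\ \max_{T\not\ni j}\ s4^sp^{|S\setminus T|-1}\big(1-\Phi(\langle u_{S,\varsigma,T},\mathbb Y\rangle)\big),$$

where $\Phi$ is the standard normal distribution function.

Under $H_j$, take $T=I(\beta)$, so that each inner product is standard normal. For each $m\le s$, at most $4^sp^{m-1}$ pairs $(S,\varsigma)$ have $j\in S$ and $|S\setminus T|=m$. A union bound proves (2).

Now let $(S,\varsigma)$ be the true support and signs. With probability tending to one, $\langle u_{S,\varsigma,T},\varepsilon\rangle\ge-(1+\eta)\sqrt{2sL}$ for all $T$. Writing $m=|S\setminus T|$, we then have

$$\langle u_{S,\varsigma,T},\mathbb Y\rangle\ge(1+\eta)\sqrt{2mL}.$$

Hence $\pi_j\le s4^sp^{-1-2\eta}\le\alpha_1$ for all $j\in S$. Validity and (H) take care of the null hypotheses.

(b) It suffices to consider small $\eta$. Then $d=(1-\eta/2)(1+\sqrt s)\sqrt{2L}$ satisfies

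$$(d-\sqrt{2sL})^2\le2(1-\eta')L$$

for some fixed $\eta'>0$.

Let $z_1$ be a unit vector. Since $L=o(n)$, a random choice provides unit vectors $z_2,\dots,z_p$ orthogonal to $z_1$ whose pairwise inner products are uniformly $o(1)$. Put $t=d\sqrt{s/n}=o(1)$ and $r=(1+t^2)^{-1/2}$, and define

$$X_1=\sqrt n\,z_1,\qquad X_k=r\sqrt n\,(z_1+tz_k)\quad(k\ge2).$$

We first bound $\omega$. Let $\beta\in\Theta(s,1)$, let $\beta'$ be supported on $T$ with $|T|\le s$, and set $f=\beta-\beta'$ and $x=\sum_{k\ge2}f_k$. Then

$$\|\mathbb Xf\|^2/n\ge(f_1+rx)^2+(1-o(1))t^2\sum_{k\ge2}f_k^2.$$

If $I(\beta)\setminus T$ contains some $k\ge2$, this gives $\|\mathbb Xf\|^2\ge(1-o(1))sd^2$. If $I(\beta)\setminus T=\{1\}$, then $|f_1|\ge1$ and $\sum_{k\ge2}f_k^2\ge x^2/s$. Minimizing over $x$ gives $\|\mathbb Xf\|^2\ge(1-o(1))d^2$. Thus $\omega\ge(1-o(1))d$, as required.

Take $\beta=(1,0,\dots,0)'$. Choose one index $k_l$ from each block $J_l$ and give it coefficient $1/(rs)$. The resulting vector satisfies $H_1$, and its mean response is

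$$X_1+\frac d{\sqrt s}\sum_{l=1}^s z_{k_l}.$$

Let $F$ be the density of the uniform mixture of these $N^s$ null laws. By Slepian's comparison with equicorrelated normal variables, with probability tending to one every block contains an index $k$ with $\langle z_k,\varepsilon\rangle\ge(1-o(1))\sqrt{2L}$. Keeping only the corresponding term of the mixture, we find that under $\mathbb P_\beta$,

$$\frac{F(\mathbb Y)}{\varphi_1(\mathbb Y-X_1)}\ge\exp\Big(-sL+d\sqrt{2sL}-\frac{d^2}2-o(L)\Big)\ge p^{-1+\eta'-o(1)}$$

with probability tending to one. As in (21) and (22), it follows that $\mathbb P_\beta(\hat I=I_0)\to0$.

(c) Let $\hat\beta$ minimize the residual sum of squares over $\Theta(s,b)$. Put

$$m=\max\{|I(\hat\beta)\setminus I_0|,\ |I_0\setminus I(\hat\beta)|\}.$$

The definition of $\omega$, the least squares inequality and (F1) give, with probability tending to one,

$$\omega\sqrt m\le\|\mathbb X(\hat\beta-\beta)\|\le2\|P_{I_0\cup I(\hat\beta)}\varepsilon\|\le2\sqrt{2mL}+o(\sqrt L).$$

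This forces $m=0$. ∎
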